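\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,float}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\dK}{\mathrm{d}_{\mathrm{K}}}
\newcommand{\dTV}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ghat}{\widehat g}
\newcommand{\bhat}{\widehat\beta}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{\textbf{The Price of Adaptive Contexts:\\ Dimension-Free Wald Inference in Linear Contextual Bandits}}
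\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wald intervals computed from bandit data can fail because the design depends on the noise. \citet{PK25} showed that a regularized EXP4 algorithm repairs this in linear contextual bandits with i.i.d.\ contexts and non-degenerate experts: regret of order $\gamma\sqrt T\log T$ buys a Kolmogorov error of order $\gamma^{-1/6}$. They asked what happens when the dimension grows or the contexts are adaptive.

We sharpen their theorem and answer both questions for a fixed number of experts and actions. In their model, we obtain error $1/\gamma$, plus the Berry--Esseen term of a fixed design, with regret of order $\gamma\sqrt T$. This tradeoff is optimal. For an arbitrary context sequence, in any dimension and with no eigenvalue condition, the same error costs regret of order $\gamma\sqrt T\log^{3/2}T$. Under Gaussian noise the approximation holds in total variation for the whole least-squares vector.

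When contexts react to the learner's past actions, the price changes. The minimax regret for error $1/\gamma$, uniformly in the dimension, is then $\Theta(\sqrt\gamma\,T^{3/4})$, with no logarithmic gap. The lower bound holds for every algorithm and concerns only the sign of one Wald statistic.
\end{abstract}

\section{Introduction}

In a linear contextual bandit, a learner sees a context $x_t$, chooses an action $a_t$, and observes the loss
\begin{equation}\label{eq:model}
\ell_t=\langle\beta^\star,z_t\rangle+\varepsilon_t,\qquad z_t:=c(x_t,a_t)\in\real^d ,
\end{equation}
where the feature map $c$ is known and $\beta^\star$ is not. After $T$ rounds one would like to analyze the data as if the design had been fixed in advance. With $S_T:=\sum_{t\le T}z_tz_t^\top$, least-squares estimator $\bhat$ and noise variance $\sigma^2$, this means treating the Wald statistic
\[
W(\ba):=\frac{\ba^\top(\bhat-\beta^\star)}{\sigma\sqrt{\ba^\top S_T^{-1}\ba}},\qquad \ba\in\real^d\setminus\{0\},
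\]
as standard normal. We study how much regret the learner must accept for this approximation to have error at most $\delta$.

\subsection{Limits of the Stability Approach}

An algorithm is \emph{stable} in the sense of \citet{LW82} if $\Sigma_T^{-1}S_T\to\Id$ in probability for some non-random positive definite matrices $\Sigma_T$. \citet[Theorems 1 and 2]{PK25} proved that a regularized EXP4 algorithm is stable, and they quantified the resulting central limit theorem. To certify error $\delta$, their bounds require regret of order $\delta^{-6}\sqrt T\log T$. Their contexts are i.i.d., every expert must explore every direction of $\real^d$, and the constant in the error bound depends on $d$ and on the eigenvalues.

Some restriction on the contexts is inherent in this approach. If the context process has no law of large numbers, there may be no deterministic matrix for $S_T$ to approach.

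\subsection{Validity of Wald's Interval via Decoupling}

Fixed-design theory also applies to a random design, provided that the design is generated without looking at the noise. We therefore compare the law $\Prob$ of the data $(x_t,a_t,\ell_t)_{t\le T}$ with a reference law $\Prob^\circ$. Under $\Prob^\circ$ the same algorithm faces the same environment and the same noisy losses are recorded, but the algorithm is given $\langle\beta^\star,z_t\rangle$ in place of $\ell_t$.

\begin{definition}
An algorithm is \emph{$\delta$-decoupled} in an environment if $\dTV(\Prob,\Prob^\circ)\le\delta$.
\end{definition}

This condition involves neither the dimension nor a limit for $S_T$. The difficulty lies in meeting it with low regret.

\subsection{Contributions}

Section~\ref{sec:setup} defines three classes of environments, and Section~\ref{sec:algo} gives an algorithm for each. Theorem~\ref{thm:clt} shows that the algorithms are decoupled and derives dimension-free normal approximations. Theorem~\ref{thm:regret} bounds their regret, and Theorem~\ref{thm:lower} gives lower bounds for all algorithms. The table shows the order of the regret at which adaptivity adds at most $\delta$ to the Kolmogorov error. The numbers of experts and actions are fixed, as is the eigenvalue bound where one is assumed.

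\begin{center}
\begin{tabular}{lcc}
\hline
Contexts & Sufficient & Necessary\\
\hline
I.i.d., eigenvalue bound \citep{PK25} & $\delta^{-6}\sqrt T\log T$ & \\
I.i.d., eigenvalue bound & $\delta^{-1}\sqrt T$ & $\delta^{-1}\sqrt T$\\
Arbitrary sequence, any $d$ & $\delta^{-1}\sqrt T\log^{3/2}T$ & $\delta^{-1}\sqrt T$\\
Reacting to past actions, any $d$ & $\delta^{-1/2}T^{3/4}$ & $\delta^{-1/2}T^{3/4}$\\
\hline
\end{tabular}
\end{center}

The main new results are the upper bound for arbitrary sequences and the $T^{3/4}$ lower bound. Proofs are in Section~\ref{sec:proofs}, with two lemmas deferred to the Appendix.

\subsection{Related Work}

Stability-based inference has been developed for UCB \citep{KZ24} and LinUCB \citep{FTW25}. \citet{Shen26} weaken stability to a directional condition that allows high-dimensional asymptotics. For multi-armed bandits, \citet{Halder26} prove a Berry--Esseen bound of order $\gamma^{-1/9}$ for a regularized EXP3 algorithm, with a regret bound of order at least $\gamma^2\sqrt T\log^2T$.

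Several recent papers give lower bounds. \citet{CL26} show that the product of worst-case regret and worst-case standard deviation of the pull counts is $\Omega(T^{3/2})$, and \citet{WYZ26} study the finite-time tradeoff. Our $\sqrt T/\delta$ lower bound is an analogue for the Wald statistic, included to calibrate the upper bounds. \citet{MCW26} determine the tradeoff between regret and the length of a confidence interval. These lower bounds do not concern reactive contexts.

The closest idea to decoupling comes from differential privacy. \citet{NR18} showed that privacy with respect to the rewards controls the bias of bandit data and permits corrections to $p$-values. The regret of their contextual algorithm grows with $d$. Related notions are information usage \citep{RZ16}, perfect generalization \citep{CLNRW16} and replicability \citep{Esf23}.

We borrow several tools from this literature. Algorithm~\ref{alg:iid} is an exponential mechanism \citep{MT07} on doubling epochs. Algorithm~\ref{alg:exo} uses tree aggregation \citep{DNPR10,CSS11}, padded to have a constant marginal law as in \citet{AS17}. Its implicit potential and doubling rule are in the spirit of \citet{AB09} and \citet{ALNS17}. Algorithm~\ref{alg:react} adds batching and noise to EXP4 \citep{ACFS02}, as \citet{ART25} do for private adversarial bandits. Their regret is of order $\sqrt{T/\epsilon}$ at privacy level $\epsilon$, which is $T^{3/4}/\sqrt\delta$ at the level $\epsilon=\delta/\sqrt T$ relevant here. So our upper bound for reactive contexts has the order that their work suggests. We show that this order cannot be improved for reactive contexts, and that it can be improved to nearly $\sqrt T/\delta$ for all exogenous ones. Our lower bound uses a variant of the fingerprinting argument of \citet{DSSUV15} and \citet{SU17}.

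\subsection{Notation}

We write $\dK$, $\dTV$ and $\KL$ for the Kolmogorov distance, total variation distance and Kullback--Leibler divergence. The variable $Z$ is standard normal, with distribution function $\Phi$. The letter $C$ denotes a universal constant that may change from line to line. We put $\sgn(0)=1$. Let $\varphi(u):=u\log(e/u)$ for $0<u\le1$ and $\varphi(u):=1$ for $u>1$. This function is concave and nondecreasing. The largest leverage is $h_T:=\max_tz_t^\top S_T^{-1}z_t$. If $S_T$ is singular, we set $h_T=1$ and give all standardized statistics the value zero.

\section{Problem Setup}\label{sec:setup}

The horizon is $T\ge2$, the action set $\Act$ is finite, and there are $K\ge2$ experts $\pi_k(\cdot\mid x)$. Put $f(x,a):=\langle\beta^\star,c(x,a)\rangle$ and $g_k(x):=\sum_a\pi_k(a\mid x)f(x,a)$. The environment has no access to the learner's internal randomness except through the actions.

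\begin{assumption}\leavevmode
\begin{enumerate}[label=(A\arabic*)]
\item The noise $\varepsilon_t$ is drawn from a law that may depend on $(x_s,a_s,\ell_s)_{s<t}$ and $(x_t,a_t)$. This law has mean zero, variance $\sigma^2>0$ and third absolute moment at most $\kappa\sigma^3$, and it is $1$-sub-Gaussian.
\item For all $x$ and $a$, $\|c(x,a)\|_2\le1$ and $|f(x,a)|\le1$.
\end{enumerate}
\end{assumption}

Condition (A1) covers Gaussian noise with $\sigma\le1$. It also covers homoscedastic martingale noise bounded by one, with $\kappa=1/\sigma$.

\subsection{Three classes of environments}

\begin{itemize}
\item An environment is \emph{i.i.d.} if the contexts are i.i.d.\ and, for some $\lambda^\star>0$ and all $k$,
\[
\Sigma_k:=\E_x\sum_a\pi_k(a\mid x)c(x,a)c(x,a)^\top\succeq\lambda^\star\Id .
\]
\item It is \emph{exogenous} if $(x_t)_{t\le T}$ is drawn before play from an arbitrary joint law, and the law of $\varepsilon_t$ depends only on $(t,x_t,a_t)$.
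\item It is \emph{reactive} if $x_t$ is drawn from an arbitrary law depending on $(x_s,a_s)_{s<t}$.
\end{itemize}
The first class contains every instance allowed by \citet{PK25}. The third class contains the other two.

\subsection{Regret}

We compete with the best expert:
\[
\Reg(T):=\max_{k\in[K]}\E\sum_{t=1}^T\bigl(f(x_t,a_t)-g_k(x_t)\bigr).
\]
For i.i.d.\ contexts this is the regret used by \citet{PK25}.

\section{Three Decoupled Algorithms}\label{sec:algo}

Each algorithm has a parameter $\gamma\ge1$. Each uses the losses only through certain randomized quantities, which we call \emph{releases}.

\subsection{I.i.d.\ contexts}

Let $H:=1+\lfloor\log_2T\rfloor$ and $n_j:=2^{j-1}$. For $j\le H$, epoch $j$ is $I_j:=[n_j,2n_j)\cap[T]$.

\begin{algorithm}[H]
\caption{Softmax on doubling epochs}\label{alg:iid}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\gamma$ and an integer $m\ge1$. Let $w_1$ be uniform on $[K]$.
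\FOR{$j=1,\dots,H$}
\STATE Release $m$ experts drawn independently from $w_j$.
\STATE In each round of $I_j$, follow one of these $m$ experts, chosen uniformly at random.
\STATE Put $G_j=\sum_{t\in I_j}z_tz_t^\top$ and $\bar c_{j,k}=|I_j|^{-1}\sum_{t\in I_j}\sum_a\pi_k(a\mid x_t)c(x_t,a)$.
\STATE If $G_j$ is singular, let $w_{j+1}$ be uniform. Otherwise let $w_{j+1,k}\propto\exp(-\eta_j\ghat_{j,k})$, where
\[
\ghat_{j,k}=\bar c_{j,k}^\top G_j^{-1}\sum_{t\in I_j}z_t\ell_t,\qquad
\eta_j=\frac{\sqrt{\lambda_{\min}(G_j)}}{\gamma\sqrt m}\Bigl(\frac{n_j}T\Bigr)^{1/4}.
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Exogenous contexts}

An expert that lags far behind must be explored rarely. This makes its estimate noisy, so more randomization is needed to hide the noise. We give expert $k$ a \emph{level} $i_k\in\{0,\dots,H\}$ that governs both quantities. The parameters at level $i$ are
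\begin{gather*}
\mu_i=\frac{2^{-5i/4}}K,\qquad \theta_i=\frac{2^{-i/8}}{16K},\qquad
r_i=2^{7i/8}\cdot32\gamma K^{3/2}H\sqrt{T\log(2KT)},\\
b_i=\frac{2^{10}r_i}{\theta_i}=2^ib_0,\qquad s_i=\frac{r_i}{3\sqrt{H\log(2KT)}} .
\end{gather*}
A subscript $(k)$ refers to the current level of expert $k$, so that $b_{(k)}=b_{i_k}$. Given the levels and $y\in\real^K$, let $\nu(y)$ be the unique number below $\min_ky_k$ such that
\begin{equation}\label{eq:nu}
\sum_k\frac{b_{(k)}}{y_k-\nu(y)}=1+\sum_k\sum_{i<i_k}\theta_i .
\end{equation}
The right side lies in $[1,2]$. Define
\[
X_k(y):=y_k-\nu(y),\qquad \psi_k(y):=\frac{b_{(k)}}{X_k(y)},\qquad
p_k(y):=\frac{\psi_k(y)/X_k(y)}{\sum_j\psi_j(y)/X_j(y)} .
\]
Then $X_k\ge b_{(k)}/2$, and implicit differentiation gives $\nabla\nu=p$.

The algorithm forms loss estimates $\ghat_t\in\real^K$, with sums $y_t:=\sum_{s\le t}\ghat_s$. It reads these sums through two independent channels, called \emph{monitor} and \emph{play}. For each channel, expert $k$, level $i$ and dyadic interval $D\subseteq[T]$ there is a release $\sum_{s\in D}\ghat_{s,k}+\Ncal(0,s_i^2)$, which is made when first needed and then stored.

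A \emph{reading} in round $t$ is a vector in $\real^K$. Its $k$th coordinate is the sum of the level-$i_k$ releases over the binary decomposition of $[t-1]$, plus enough fresh $\Ncal(0,s_{(k)}^2)$ variables to make exactly $H$ Gaussian terms.

\begin{algorithm}[H]
\caption{Masked barrier with levels}\label{alg:exo}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\gamma$. Set all levels to $0$.
\FOR{$t=1,\dots,T$}
\STATE Take a monitor reading $\widetilde y$, and flag each $k$ with $\psi_k(\widetilde y)\le\theta_{(k)}/4$.
\STATE Raise by one the level of each flagged expert whose level is below $H$.
\STATE Take a play reading $y'$.
\STATE With probability $\mu_{(k)}$, for $k\in[K]$, \emph{explore} $k$: draw $a_t\sim\pi_k(\cdot\mid x_t)$ and set $\ghat_t=\ell_te_k/\mu_{(k)}$.
\STATE With the remaining probability, draw $k\sim p(y')$ and $a_t\sim\pi_k(\cdot\mid x_t)$, and set $\ghat_t=0$.
\ENDFOR
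\end{algorithmic}
\end{algorithm}

\subsection{Reactive contexts}

A reactive environment can learn and exploit a perturbation that is reused. The third algorithm therefore adds fresh noise after every batch. Put
\[
b=\lceil\gamma\sqrt{KT}\rceil,\qquad \eta=\sqrt{\frac{\log K}{|\Act|bT}},\qquad \mu=\eta b|\Act| .
\]
If $\mu>1/2$, the learner plays uniformly at random throughout. Otherwise it runs Algorithm~\ref{alg:react}.

\begin{algorithm}[H]
\caption{Masked batched EXP4}\label{alg:react}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\gamma$. Split $[T]$ into consecutive batches $B_j$ of length $b$, the last possibly shorter.
\FOR{each batch $j$}
\STATE Set $w_{j,k}\propto\exp(-\eta\sum_{i<j}L_{i,k})$.
\STATE For $t\in B_j$, draw $a_t$ from $Q_t(a)=(1-\mu)\sum_kw_{j,k}\pi_k(a\mid x_t)+\mu/|\Act|$.
\STATE Put $\rho_{t,k}=\pi_k(a_t\mid x_t)/Q_t(a_t)$ and $V_{j,k}=\sum_{t\in B_j}\rho_{t,k}^2$.
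\STATE Release $L_{j,k}=\sum_{t\in B_j}\rho_{t,k}\ell_t+\Ncal(0,bV_{j,k})$, independently over $k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main results}

\subsection{Decoupling and a central limit theorem}

\begin{theorem}\label{thm:clt}
Each of Algorithms~\ref{alg:iid}--\ref{alg:react} is $(1/\gamma)$-decoupled in every reactive environment. Moreover, the following hold.
\begin{enumerate}[label=(\alph*)]
\item For every nonzero $\ba$ that is fixed or is a function of $(x_t,a_t)_{t\le T}$,
\[
\dK\bigl(W(\ba),Z\bigr)\le\frac2\gamma+C\,\E\varphi\bigl(\kappa\sqrt{h_T}\bigr).
\]
\item If the noise is $\Ncal(0,\sigma^2)$, then
\[
\dTV\Bigl(\sigma^{-1}S_T^{1/2}(\bhat-\beta^\star),\,\Ncal(0,\Id_d)\Bigr)\le\frac1\gamma+\Prob(S_T\text{ is singular}).
\]
\item In an i.i.d.\ environment, Algorithm~\ref{alg:iid} satisfies
\[
\sup_{\ba\ne0}\dK\bigl(W(\ba),Z\bigr)\le\frac1\gamma+C\varphi\Bigl(\frac{\kappa}{\sqrt{\lambda^\star T}}\Bigr)+d\,e^{-\lambda^\star T/32}.
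\]
If the environment is fixed and $m\to\infty$ with $\gamma^2m=o(T)$, the algorithm is also stable: $S_T/T$ converges in probability to the average of $\Sigma_k$ over the optimal experts.
\end{enumerate}
\end{theorem}

Part (c) is the direct counterpart of Theorem~1 of \citet{PK25}. It replaces $\gamma^{-1/6}$ by $\gamma^{-1}$ and $T^{-1/3}$ by $T^{-1/2}\log T$, with a universal constant. When $\lambda^\star\asymp1/d$ and $\kappa$ is bounded, its last two terms vanish as soon as $d\log(2d)=o(T)$. The leverage term in part (a) is the martingale Berry--Esseen bound for a fixed design. Some such term is needed for non-Gaussian noise even without adaptivity.

\subsection{Inference for treatment effects}

For a binary treatment, the conditional average treatment effect at $x$ is $\ba(x)^\top\beta^\star$, where $\ba(x):=c(x,1)-c(x,0)$. Part (a) allows $x$ to be chosen after seeing the contexts and treatments. Part (b) gives a band that covers all $x$ at once.

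\begin{corollary}
Under the conditions of Theorem~\ref{thm:clt}(b), let $q$ be the $(1-\alpha)$-quantile of $\chi^2_d$. With probability at least $1-\alpha-1/\gamma-\Prob(S_T\text{ is singular})$, the matrix $S_T$ is invertible and
\[
\bigl|\ba(x)^\top(\bhat-\beta^\star)\bigr|\le\sigma\sqrt{q\,\ba(x)^\top S_T^{-1}\ba(x)}\qquad\text{for all }x .
\]
\end{corollary}

To see this, apply part (b) to the set $\{v:0<\|v\|_2^2\le q\}$ and use the Cauchy--Schwarz inequality.

\subsection{Regret guarantees}

\begin{theorem}\label{thm:regret}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item In an i.i.d.\ environment, Algorithm~\ref{alg:iid} satisfies
\[
\Reg(T)\le C\gamma\sqrt{mT/\lambda^\star}\,\log K+C\log(2d)/\lambda^\star .
\]
\item In an exogenous environment, Algorithm~\ref{alg:exo} satisfies
\[
\Reg(T)\le C\gamma K^{7/2}\sqrt T\,\log^{3/2}(2KT).
\]
\item In a reactive environment, Algorithm~\ref{alg:react} satisfies
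\[
\Reg(T)\le30\sqrt{\gamma|\Act|\log K}\;K^{1/4}\,T^{3/4}.
\]
\end{enumerate}
\end{theorem}

In part (a), $m=1$ suffices for inference. Stability costs an extra factor $\sqrt m$, which may grow arbitrarily slowly.

\subsection{Lower bounds}

Call an algorithm \emph{$\delta$-accurate} on a family of environments if $|\Prob(W(\ba)>0)-\tfrac12|\le\delta$ in each of them, where $\ba$ is the first coordinate vector. This is weaker than $\dK(W(\ba),Z)\le\delta$. The algorithm may know $T$, $\delta$, the feature map and the noise law, and it need not follow the experts.

\begin{theorem}\label{thm:lower}
Let $K=|\Act|=2$ and let the noise be $\Ncal(0,1)$. There is a universal constant $c_\star>0$ with the following properties. It is enough to require accuracy in environments where $S_T$ is always invertible.
\begin{enumerate}[label=(\alph*)]
\item Let $\sqrt{(\log T)/T}\le\delta\le c_\star$. An algorithm that is $\delta$-accurate on the i.i.d.\ environments with $d=1$ and $\lambda^\star=1/4$ has regret at least $c_\star\sqrt T/\delta$ in one of them.
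\item Let $T^{-1/2}\le\delta\le c_\star$. An algorithm that is $\delta$-accurate on the reactive environments with $d\le T$ has regret at least $c_\star T^{3/4}/\sqrt\delta$ in one of them.
\item If contexts may depend on past losses, no algorithm is $\delta$-accurate for $\delta<1/8$, even when $d=1$.
\end{enumerate}
\end{theorem}

The environments in part (a) are also exogenous. Taking $\gamma=1/\delta$ in Theorems~\ref{thm:clt}(b) and~\ref{thm:regret} shows that parts (a) and (b) are sharp. Part (c) is the classical optional stopping example. It shows that the reactive class cannot be enlarged to allow full adaptivity.

\section{Proof of Theorems}\label{sec:proofs}

By the \emph{design} of a set of rounds we mean their contexts, their actions, and the learner's internal variables in those rounds.

\begin{lemma}\label{lem:design}
Consider a reactive environment.
\begin{enumerate}[label=(\roman*)]
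\item Under $\Prob^\circ$, given the whole design, the noise variables are drawn successively from the laws in (A1).
\item The same holds under $\Prob$ for the noise in one epoch of Algorithm~\ref{alg:iid} or one batch of Algorithm~\ref{alg:react}, given the past and the contexts and actions of that epoch or batch.
\end{enumerate}
In both cases, if the weights $v_t$ are fixed by the conditioning, then $\sum_tv_t\varepsilon_t$ is centered and sub-Gaussian with variance proxy $\sum_tv_t^2$.
\end{lemma}

\begin{proof}
The variables on which we condition are generated without reference to the noise variables in question. These noise variables may therefore be generated last. The final claim follows by iterating the bound on the moment generating function.
\end{proof}

We use two published results.

\emph{Martingale Berry--Esseen bound} \citep{Fan19}. Let $(\xi_t)$ be a finite martingale difference sequence whose conditional variances sum to one almost surely. Suppose that $\E[|\xi_t|^3\mid\mathcal F_{t-1}]\le u\,\E[\xi_t^2\mid\mathcal F_{t-1}]$ for all $t$, with a constant $u\le1/2$. Then $\dK(\sum_t\xi_t,Z)\le Cu|\log u|$. Hence the bound $C\varphi(u)$ holds for every $u>0$.

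\emph{Matrix Chernoff bound} \citep{Tropp12}. Let $G$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most one, with $\E G\succeq M\Id$. Then $\Prob(\lambda_{\min}(G)<M/2)\le de^{-M/8}$.

Consider Algorithm~\ref{alg:iid} in an i.i.d.\ environment, and let $\mathcal E_j:=\{\lambda_{\min}(G_j)\ge\lambda^\star n_j/2\}$ for $j<H$. Given the $m$ released experts, the features in epoch $j$ are i.i.d. The Chernoff bound therefore gives
\begin{equation}\label{eq:chernoff}
\max\{\Prob(\mathcal E_j^c),\Prob^\circ(\mathcal E_j^c)\}\le de^{-\lambda^\star n_j/8}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:clt}}

\subsubsection*{Decoupling}

Factor the joint law of the data, the releases and the remaining internal randomization in time order. The factors under $\Prob$ and $\Prob^\circ$ agree except at the releases. By the chain rule, the KL divergence in either direction is the sum of the expected divergences of the releases. By Pinsker's inequality, it suffices to bound one of these two sums by $2/\gamma^2$.

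\emph{Algorithm~\ref{alg:iid}.} An epoch with singular $G_j$ contributes nothing. Otherwise let $w^\circ$ be the weights computed from the mean losses. Then $w_{j+1,k}\propto w_k^\circ e^{-\eta_jN_k}$, where $N_k:=\bar c_{j,k}^\top G_j^{-1}\sum_{t\in I_j}z_t\varepsilon_t$. Hence
\[
\KL(w^\circ\|w_{j+1})=\eta_j\sum_kw_k^\circ N_k+\log\sum_kw_k^\circ e^{-\eta_jN_k}.
\]
Under $\Prob^\circ$ and given the design, $N_k$ is centered with variance proxy $\bar c_{j,k}^\top G_j^{-1}\bar c_{j,k}\le1/\lambda_{\min}(G_j)$. By Jensen's inequality, the conditional mean of the display is at most $\eta_j^2/(2\lambda_{\min}(G_j))$. Each epoch has $m$ draws, so
\[
\KL(\Prob^\circ\|\Prob)\le\frac1{2\gamma^2}\sum_{j<H}\sqrt{n_j/T}\le\frac2{\gamma^2}.
\]

\emph{Algorithm~\ref{alg:exo}.} Consider a release indexed by $(k,i,D)$. Levels never decrease, so if this release is made, expert $k$ had level at most $i$ throughout $D$. The two conditional means of the release then differ by
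\[
\sum_{s\in D}\mathbf 1\{k\text{ is explored in round }s\text{ at a level}\le i\}\,\frac{\varepsilon_s}{\mu_{(k)}},
\]
where $\mu_{(k)}$ is evaluated in round $s$. This is a martingale sum with second moment at most $|D|/\mu_i$. There are two channels, and each round lies in at most $H$ dyadic intervals. Thus
\[
\KL(\Prob\|\Prob^\circ)\le2K\sum_i\frac{HT}{2\mu_is_i^2}
=\frac{9K^2H^2T\log(2KT)}{r_0^2}\sum_i2^{-i/2}\le\frac1{\gamma^2}.
\]

\emph{Algorithm~\ref{alg:react}.} The release $L_{j,k}$ contributes $(\sum_{t\in B_j}\rho_{t,k}\varepsilon_t)^2/(2bV_{j,k})$, or zero if $V_{j,k}=0$. By Lemma~\ref{lem:design}(ii), its mean is at most $1/(2b)$. The releases of the last batch do not affect the data and can be omitted. Hence $\KL(\Prob\|\Prob^\circ)\le KT/(2b^2)\le1/\gamma^2$.

\subsubsection*{Parts (a) and (b): normal approximation}

Work under $\Prob^\circ$ and condition on the design. If $S_T$ is invertible, then
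\[
W(\ba)=\sum_t\frac{v_t\varepsilon_t}\sigma,\qquad v_t=\frac{\ba^\top S_T^{-1}z_t}{\sqrt{\ba^\top S_T^{-1}\ba}} .
\]
Here $\sum_tv_t^2=1$, and $|v_t|\le\sqrt{h_T}$ by Cauchy--Schwarz. By Lemma~\ref{lem:design}(i) and the martingale Berry--Esseen bound, the conditional Kolmogorov error is at most $\min\{1,C\varphi(\kappa\sqrt{h_T})\}$. This bound is trivially true when $S_T$ is singular, since $\kappa\ge1$. By decoupling, under $\Prob$ we have
\begin{equation}\label{eq:be}
\dK(W(\ba),Z)\le\frac1\gamma+\E^\circ\min\bigl\{1,C\varphi(\kappa\sqrt{h_T})\bigr\}.
\end{equation}
Replacing $\E^\circ$ by $\E$ costs at most another $1/\gamma$. This proves (a).

For (b), replace the standardized vector by an independent $\Ncal(0,\Id_d)$ vector when $S_T$ is singular. The modified vector is exactly standard normal under $\Prob^\circ$, so its law under $\Prob$ is within $1/\gamma$ of that. Undoing the modification costs at most $\Prob(S_T\text{ is singular})$.

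\subsubsection*{Part (c): i.i.d.\ contexts and stability}

We have $S_T\succeq G_{H-1}$ and $n_{H-1}>T/4$. Hence $h_T\le8/(\lambda^\star T)$ on $\mathcal E_{H-1}$. The bound follows from \eqref{eq:chernoff}, \eqref{eq:be} and the concavity of $\varphi$.

Let $\bar g_k:=\E g_k(x_1)$. For $j<H$, the error $\ghat_{j,k}-\bar g_k$ is the sum of $N_k$ and a centered average of $n_j$ bounded i.i.d.\ variables. Lemma~\ref{lem:design}(ii), the sub-Gaussian maximal inequality and $\lambda^\star\le1$ give
\begin{equation}\label{eq:est}
\E\Bigl[\mathbf 1_{\mathcal E_j}\max_k|\ghat_{j,k}-\bar g_k|\Bigr]\le C\sqrt{\frac{\log K}{\lambda^\star n_j}} .
\end{equation}
Fix an integer $l$ and consider $H-l\le j<H$, so that $n_j\asymp T$. Then $\Prob(\mathcal E_j)\to1$. On $\mathcal E_j$ we have $\eta_j\to\infty$, because $\gamma^2m=o(T)$. Also $\eta_j\le\sqrt{n_j/m}$, so \eqref{eq:est} shows that $\eta_j\max_k|\ghat_{j,k}-\bar g_k|\to0$ in probability.

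It follows that $w_{j+1}$ converges in probability to the uniform distribution on the optimal experts. So does the empirical distribution of the $m$ draws. Let $\Sigma^\star$ be the average of $\Sigma_k$ over these experts. The law of large numbers gives $G_{j+1}-|I_{j+1}|\Sigma^\star=o_\Prob(T)$. The earlier epochs contain at most $2^{1-l}T$ rounds, so letting $l\to\infty$ proves stability. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}

\subsubsection*{Part (a): i.i.d.\ contexts}

On $\mathcal E_j$, the softmax weights satisfy $\langle w_{j+1},\ghat_j\rangle\le\min_k\ghat_{j,k}+(\log K)/\eta_j$. Epoch $j+1$ has at most $2n_j$ rounds. By \eqref{eq:chernoff} and \eqref{eq:est},
\[
\Reg(T)\le2+C\sum_{j<H}n_j\left[\gamma\sqrt{\frac m{\lambda^\star n_j}}\Bigl(\frac T{n_j}\Bigr)^{1/4}\log K+\sqrt{\frac{\log K}{\lambda^\star n_j}}+\min\{1,de^{-\lambda^\star n_j/8}\}\right].
\]
The first two terms give geometric series, with total at most $C\gamma\sqrt{mT/\lambda^\star}\log K$. Splitting the third sum at $n_j=16\log(2d)/\lambda^\star$ bounds it by $C\log(2d)/\lambda^\star$.

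\subsubsection*{Part (b): exogenous contexts}

The key property of the potential is that an error at the coarse scale of one expert does not disturb the fine scale of another. The following lemma is proved in Appendix~\ref{app:box}.

\begin{lemma}\label{lem:box}
Fix the levels, and suppose that $\psi_k(y)\ge\theta_{(k)}/16$ for all $k$. If $|y'_k-y_k|\le2r_{(k)}$ for all $k$, then for every $k$,
\[
2^{-1/2}\le\frac{X_k(y')}{X_k(y)}\le2^{1/2}
\qquad\text{and}\qquad
0\le-\partial_k^2\nu(y')\le\frac{\min_jX_j(y)}{r_{(k)}^2}.
\]
\end{lemma}

\emph{Step 1: reduction to a potential.} Condition on the contexts and fix a comparator $k^\star$. For the analysis, clip every loss to $[-B,B]$, where $B=1+2\sqrt{\log(2T)}$. Also clip the $k$th error of each play reading to $[-r_{(k)},r_{(k)}]$. By sub-Gaussian tail bounds, this changes the run with probability at most $2/T$ and changes each mean loss by at most $1/T$. It therefore changes the regret by at most a constant. Let $g_t\in[-2,2]^K$ be the vector of the experts' mean clipped losses. Since $2^H\le2T$, we have $\mu_ir_i=2^{-3i/8}r_0/K\ge B$, and so $|\ghat_{t,k}|\le r_{(k)}$.

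Let $\mathcal G_t$ be generated by the monitor noise up to round $t$ and by the exploration decisions and exploration losses before round $t$. It determines $y_{t-1}$ and the levels used in round $t$, and
\[
\E[\ghat_t\mid\mathcal G_t]=g_t,\qquad \E[\ghat_{t,k}^2\mid\mathcal G_t]\le2/\mu_{(k)} .
\]
The play channel affects only rounds whose losses are discarded, and the environment is exogenous. Hence the Gaussian variables of the play channel are independent of $\mathcal G_t$.

Given $\mathcal G_t$, the play reading is thus distributed as $y_{t-1}+r\chi$. Here $(r\chi)_k=r_{(k)}\chi_k$, and the $\chi_k$ are independent $\Ncal(0,1/(9\log(2KT)))$ variables clipped to $[-1,1]$. This law does not depend on $t$. For given levels, define
\[
\bar\nu(y):=\E_\chi\,\nu(y+r\chi),\qquad \bar X_k(y):=y_k-\bar\nu(y),\qquad
\Gamma(y):=\bar\nu(y)+\sum_k\mu_{(k)}\bar X_k(y).
\]
Given $\mathcal G_t$, the expert followed in round $t$ has distribution $\nabla\Gamma(y_{t-1})$.

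\emph{Step 2: an invariant.} Say that round $t$ \emph{fails} if some coordinate $k$ of its monitor reading has error larger than $r_{(k)}$, or if an expert at level $H$ is flagged. Let $\tau\le T$ be the number of rounds before the first failure. Then $\{t\le\tau\}\in\mathcal G_t$. We show by induction that, at the start of each round $t\le\tau+1$,
\begin{equation}\label{eq:inv}
\psi_k(y_{t-1})\ge\theta_{(k)}/16\qquad\text{for all }k .
\end{equation}
Initially $\psi_k=1/K$. Suppose that \eqref{eq:inv} holds for some $t\le\tau$. Put $y=y_{t-1}$ and fix $\chi\in[-1,1]^K$. Two applications of Lemma~\ref{lem:box} show that each flagged expert has $\psi_k(y+r\chi)\le\theta_{(k)}/2$.

Let $\nu_0=\nu(y+r\chi)$ before the levels are raised, and evaluate the new left side of \eqref{eq:nu} at $\nu_0$. For a flagged expert, the numerator doubles. The denominator changes by at most $r_{(k)}$, which is at most one third of its value. So its term at most triples, and it increases by at most $\theta_{(k)}$. The right side of \eqref{eq:nu} increases by exactly this amount for each flagged expert. Since the left side is increasing in $\nu$,
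\begin{equation}\label{eq:mono}
\text{raising the levels does not decrease }\nu(y+r\chi),\text{ for any }\chi\in[-1,1]^K .
\end{equation}
Taking $\chi=0$, no $\psi_k(y)$ decreases, and it at least doubles for a flagged expert. An unflagged expert already had $\psi_k(y)\ge\theta_{(k)}/(4\sqrt2)$. After the levels are raised, therefore, $\psi_k(y)\ge\theta_{(k)}/8$ for all $k$. By Lemma~\ref{lem:box}, adding $\ghat_t$ loses at most a factor $\sqrt2$. This completes the induction.

\emph{Step 3: telescoping.} Since $\E\chi=0$, we have $\bar X_k(y)=\E_\chi X_k(y+r\chi)$. The invariant and Lemma~\ref{lem:box} give
\[
b_{(k)}/2\le\bar X_k\le23\,b_{(k)}/\theta_{(k)},\qquad\text{and hence}\qquad
\mu_{(k)}\bar X_k\le Cb_02^{-i_k/8}.
\]
When levels are raised, $\Gamma$ changes by
\[
\Bigl(1-\sum_k\mu_{(k)}^{\rm new}\Bigr)(\bar\nu^{\rm new}-\bar\nu^{\rm old})
-\sum_k\bigl(\mu_{(k)}^{\rm old}-\mu_{(k)}^{\rm new}\bigr)\bar X_k^{\rm old}.
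\]
The first term is nonnegative by \eqref{eq:mono}. Each expert leaves each level at most once, so these changes sum to at least $-CKb_0$.

Initially $\Gamma=0$, because $K\mu_0=1$. Let $b^\star$ be the value of $b_{(k^\star)}$ after round $\tau$. At that time,
\[
\Gamma(y_\tau)\le y_{\tau,k^\star}-b^\star/2+CKb_0 .
\]
It remains to consider the change caused by $\ghat_t$, which has at most one nonzero coordinate. For every $k$, the invariant gives
\[
\min_jX_j\le16\min\Bigl\{\frac{b_{(k)}}{\theta_{(k)}},\frac{b_{(k^\star)}}{\theta_{(k^\star)}}\Bigr\}\le\frac{16\,b_{(k^\star)}}{\theta_{(k)}},
\]
since $b_i$ increases and $\theta_i$ decreases with $i$. By Taylor's theorem and Lemma~\ref{lem:box},
\[
\langle\nabla\Gamma(y_{t-1}),\ghat_t\rangle\le\Gamma(y_t)-\Gamma(y_{t-1})+16\,b_{(k^\star)}\sum_k\frac{\ghat_{t,k}^2}{\theta_{(k)}r_{(k)}^2}.
\]
The product $\theta_i\mu_ir_i^2$ increases with $i$. So the conditional mean of the last term is at most $512K^3b_{(k^\star)}/r_0^2\le b_{(k^\star)}/(2T)$. Also $b_{(k^\star)}\le b^\star$ in all rounds $t\le\tau$. The expected sum of these terms is thus at most $\E b^\star/2$, which cancels the negative term in the bound on $\Gamma(y_\tau)$. We obtain
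\begin{equation}\label{eq:stopped}
\E\sum_{t\le\tau}\langle\nabla\Gamma(y_{t-1})-e_{k^\star},\,g_t\rangle\le CKb_0 .
\end{equation}

\emph{Step 4: failures.} A union bound over experts, levels and rounds shows that some monitor error is too large with probability at most $2K(H+1)T(2KT)^{-9/2}\le T^{-2}$.

Otherwise, the first failure flags an expert $k$ at level $H$. Then $\psi_k(y)\le1/(2K)$ for $y=y_\tau$, so $X_k\ge2Kb_H$. Some $j$ has $\psi_j\ge1/K$, so $X_j\le Kb_H$. Therefore $y_k-y_j\ge2b_H$ and $\|y\|_\infty\ge b_H$. As $b_H\ge4T$, some coordinate of the martingale $\sum_{s\le t}(\ghat_s-g_s)$ reaches $b_H/2$ in absolute value. By Doob's inequality, this has probability at most $8KT/(\mu_Hb_H^2)\le T^{-3/4}$.

The rounds after $\tau$ thus contribute at most $CT^{1/4}$ to the regret. Since $Kb_0=2^{14}K^2r_0$, the claim follows from \eqref{eq:stopped}.

\subsubsection*{Part (c): reactive contexts}

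Note that $\mu T=(\log K)/\eta=\sqrt{|\Act|bT\log K}$ and $b\le2\gamma\sqrt{KT}$. It therefore suffices to prove $\Reg(T)\le21\mu T$. This is trivial if $\mu>1/2$, so assume $\mu\le1/2$.

Fix a batch $j$. Put $F_k=\sum_{t\in B_j}\rho_{t,k}f(x_t,a_t)$ and $v_k=\eta^2bV_{j,k}$. Since $\rho_{t,k}\le|\Act|/\mu=1/(\eta b)$, we have $v_k\le1$. Cauchy--Schwarz gives $(\eta F_k)^2\le v_k$. Condition as in Lemma~\ref{lem:design}(ii), and use $e^u\le1+u+2u^2$ for $u\le2$. This yields
\[
\E\bigl[e^{-\eta L_{j,k}}\,\big|\,\cdot\,\bigr]\le e^{-\eta F_k+v_k}\le1-\eta F_k+9v_k .
\]
In each round, $\E\sum_kw_{j,k}\rho_{t,k}^2\le|\Act|/(1-\mu)\le2|\Act|$. Using $\log x\le x-1$, we get
\[
\E\log\sum_kw_{j,k}e^{-\eta L_{j,k}}\le-\eta\,\E\sum_{t\in B_j}\sum_kw_{j,k}g_k(x_t)+18\eta^2b|\Act||B_j| .
\]
The logarithms telescope over $j$, and their sum is at least $-\log K-\eta\sum_jL_{j,k^\star}$ for any $k^\star$. Moreover, $\E\sum_jL_{j,k^\star}=\E\sum_tg_{k^\star}(x_t)$. Uniform exploration costs at most $2\mu T$. Hence
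\[
\Reg(T)\le\frac{\log K}\eta+18\eta b|\Act|T+2\mu T=21\mu T. \tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:lower}}

The two experts are the two constant actions. In parts (a) and (b), $R$ is the worst-case regret and $C_1$ is a large universal constant. The constant $c_\star$ is chosen after $C_1$, and constants denoted by $C$ do not depend on either.

\subsubsection*{Part (a): i.i.d.\ contexts}

There is one context, and the two actions have scalar features $1$ and $1/2$. Put $\rho=C_1\delta\le1$ and $\Delta=1/(\rho\sqrt T)$, and draw $\beta\sim\Ncal(0,\Delta^2)$. For $C_1\ge3$, we have $\Prob(|\beta|>1)\le2T^{-C_1^2/2}\le\delta$. Hence $\Prob(W>0)\le\frac12+2\delta$ under the prior. By Cauchy--Schwarz, the Bayes regret $\bar R$ is at most $R+T\Delta\sqrt\delta$.

Let $s=S_T/T\in[1/4,1]$. The posterior is Gaussian, with precision $S_T+\rho^2T$ and mean $\bar\beta=S_T\bhat/(S_T+\rho^2T)$. Consequently,
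\[
\Prob(W>0\mid\text{data})=\Phi(U),\qquad U=\rho\,\frac{\bar\beta}\Delta\,q(s),\qquad q(s)=\frac{\sqrt{s+\rho^2}}s .
\]
On $[1/4,1]$, the function $q$ is bounded and Lipschitz with universal constants, and $q(1/4)-q(1)\ge1$. In particular, $\E|U|^3\le C\rho^3$.

Let $s^\star=1/4$ if $\beta>0$, and $s^\star=1$ otherwise. Counting suboptimal actions gives $\E[|\beta||s-s^\star|]=3\bar R/(2T)$. Therefore
\[
\E U=\frac\rho\Delta\,\E[\beta q(s)]\ge\rho\Bigl(\frac1{\sqrt{2\pi}}-\frac{C\bar R}{T\Delta}\Bigr).
\]
Since $|\Phi(u)-\frac12-u/\sqrt{2\pi}|\le|u|^3$, we obtain
\[
\frac2{C_1}\ge\frac1{2\pi}-\frac{CR}{T\Delta}-C\sqrt\delta-C\rho^2 .
\]
For large $C_1$ and small $c_\star$, this gives $R\ge T\Delta/C=\sqrt T/(CC_1\delta)$.

\subsubsection*{Part (b): reactive contexts}

The environment first forces the learner to reveal, through its actions, information about many independent means. It then uses further contexts to combine the corresponding estimation errors into one regression coefficient. The following lemma, proved in Appendix~\ref{app:finger}, measures the effect. Let $\mathsf p$ be the probability density proportional to $(1-u^2)_+^4$.

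\begin{lemma}\label{lem:finger}
Let $\vartheta\sim\mathsf p^{\otimes n}$ and $\xi\sim\Ncal(0,\Id_n)$ be independent, and let $h>0$. Let $Y=\mathsf Y(\vartheta+h\xi)$, where $\mathsf Y:\real^n\to[-\frac12,\frac12]^n$ is measurable. Given $(\vartheta,\xi)$, let $V_1,\dots,V_n$ be independent signs with means $Y_j(1-\vartheta_j^2)$. Then
\[
\left|\E\,\Phi\Bigl(\frac{\langle V,\xi\rangle}{\sqrt n}\Bigr)-\frac12-\frac{5h}{\sqrt{\pi n}}\,\E\langle\vartheta,Y\rangle\right|\le Ch^2n .
\]
\end{lemma}

\emph{Step 1: the environment.} Put
\[
n=\lceil C_1\delta\sqrt T\rceil,\qquad b=\lfloor T/(3n)\rfloor,\qquad N=nb,\qquad \rho=\sqrt{n/b}.
\]
For small $c_\star$, we have $b\ge T/(6n)$ and $C_1\delta\le\rho\le5C_1\delta\le1$. Split $[N]$ into consecutive blocks $B_1,\dots,B_n$ of length $b$. Let $j(t)$ be the block containing $t$, and let $t_j$ be the first round of $B_j$.

The actions are $\pm1$, and a context is simply the pair of their feature vectors. The dimension is $2N+1$, with basis vectors $e_0$ and $e_{t,\omega}$ for $t\le N$ and $\omega=\pm1$. Draw $\vartheta\sim\mathsf p^{\otimes n}$ and independent uniform signs $\varsigma_1,\dots,\varsigma_N$, and set
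\[
\beta^\star_0=0,\qquad \beta^\star_{t,\omega}=\tfrac12(\vartheta_{j(t)}+\omega\varsigma_t).
\]
All expectations below include this prior. By the Marcinkiewicz--Zygmund inequality, $\E|\sum_j\vartheta_j|\ge c_0\sqrt n$ for a universal $c_0>0$. Put $\Lambda=c_0b\sqrt n/4$.

For $t\le N$, define recursively the following functions of past actions, and the sign $\omega_t$:
\[
q_t=\E[a_t\mid a_1,\dots,a_{t-1}],\qquad o_t=\frac1\Lambda\sum_{s<t}u_s,\qquad u_t=\sgn(q_t-o_t),\qquad \omega_t=\varsigma_tu_t .
\]
In round $t$, action $a$ has feature $a\,e_{t,\omega_t}$, and hence mean loss $a(\vartheta_{j(t)}+u_t)/2$. The definition is not circular. Whatever function $u_t$ is used, $\omega_t$ is a uniform sign independent of $\vartheta$, the past and the learner's random seed. So $q_t$ does not depend on the choice of $u_t$.

After round $N$, put
\[
Y_j=-\frac\Lambda{b^2}\sum_{t\in B_j}(o_t-o_{t_j})\in\Bigl[-\frac12,\frac12\Bigr],
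\]
and draw independent signs $V_j$ with means $Y_j(1-\vartheta_j^2)$. From now on both actions have the same feature, so no regret accrues. In round $N+t$, for $t\le N$, the feature is $e_{t,-\omega_t}$. In each of the next $N$ rounds it is
\[
\frac12e_0-\frac1N\sum_{t\le N}V_{j(t)}e_{t,\omega_t},
\]
and in any remaining rounds it is zero. For each value of $(\vartheta,\varsigma)$, this is a reactive environment that satisfies (A2) and in which $S_T$ is always invertible. Let
\[
\alpha:=\frac1n\E\langle\vartheta,Y\rangle .
\]

\emph{Step 2: low regret requires a large $\alpha$.} Let $U_t=\sum_{s\le t}u_s$. If $|U_{t-1}|>\Lambda$, then $u_t$ has the sign opposite to $U_{t-1}$. Hence $|U_t|\le\Lambda+1$ for all $t$. Comparing with the expert that plays $-\sgn(\sum_j\vartheta_j)$ gives
\[
2R\ge\E\sum_{t\le N}a_t(\vartheta_{j(t)}+u_t)+c_0b\sqrt n-\Lambda-1 .
\]
Since $\sum_to_tu_t=(U_N^2-N)/(2\Lambda)$,
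\[
\E\sum_ta_tu_t=\E\sum_tq_tu_t\ge\E\sum_t|q_t-o_t|-\frac N{2\Lambda}.
\]
For $t\in B_j$, write $a_t=(a_t-q_t)+(q_t-o_t)+(o_t-o_{t_j})+o_{t_j}$. The martingale sum $\sum_{t\in B_j}(a_t-q_t)$ has second moment at most $b$. The variable $o_{t_j}$ is independent of the centered variable $\vartheta_j$. As $|\vartheta_j|\le1$,
\[
\E\sum_ta_t\vartheta_{j(t)}\ge-n\sqrt b-\E\sum_t|q_t-o_t|-\frac{b^2}\Lambda\,n\alpha .
\]
When these bounds are added, the terms $|q_t-o_t|$ cancel. Using $n\sqrt b=\rho b\sqrt n$ and $1/b\le\rho$, we get
\begin{equation}\label{eq:Ralpha}
2R\ge b\sqrt n\Bigl(\frac{3c_0}4-C\rho-\frac{4\alpha}{c_0}\Bigr).
\end{equation}

\emph{Step 3: accuracy requires a small $\alpha$.} The variables $\zeta_t=a_t\varepsilon_t$, $t\le N$, are independent standard normals. They are jointly independent of $\vartheta$, the signs $\omega_t$ and the seed. Let $\xi_j=b^{-1/2}\sum_{t\in B_j}\zeta_t$.

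The design has exactly $2N+1$ distinct nonzero features, and they are linearly independent. So least squares fits the average loss at each of them. If $\bar\varepsilon$ is the average noise in rounds $2N+1,\dots,3N$, then
\[
\frac12\bhat_0=\bar\varepsilon+\frac1N\sum_{t\le N}V_{j(t)}\zeta_t .
\]
The squared coefficients of the noise variables sum to $2/N$, and this sum equals $\frac14e_0^\top S_T^{-1}e_0$. Hence
\[
W(e_0)=\frac1{\sqrt2}\Bigl(\sqrt N\bar\varepsilon+\frac{\langle V,\xi\rangle}{\sqrt n}\Bigr),
\qquad
\Prob(W(e_0)>0)=\E\,\Phi\Bigl(\frac{\langle V,\xi\rangle}{\sqrt n}\Bigr).
\]

By induction, the first $N$ actions are functions of the seed, the signs $\omega_t$ and the variables $2a_t\ell_t-u_t=\vartheta_{j(t)}+2\zeta_t$. The block averages of the latter form the vector $\vartheta+h\xi$, with $h=2/\sqrt b$. The deviations from these averages, the seed and the signs are jointly independent of $(\vartheta,\xi)$. We condition on them, apply Lemma~\ref{lem:finger}, and average. Accuracy then gives
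\[
\delta\ge\Prob(W(e_0)>0)-\frac12\ge\frac{10}{\sqrt\pi}\,\rho\alpha-C\rho^2 .
\]
Thus $\alpha\le1/C_1+C\rho$. For large $C_1$ and small $c_\star$, the bracket in \eqref{eq:Ralpha} is at least $c_0/2$. Since $n\le2C_1\delta\sqrt T$,
\[
R\ge\frac{c_0}4\,b\sqrt n\ge\frac{c_0T}{24\sqrt n}\ge\frac{c_\star T^{3/4}}{\sqrt\delta}.
\]

\subsubsection*{Part (c): contexts that react to losses}

Let $d=1$ and $\beta^\star=0$, and give both actions the same feature. The feature is $1$ in the first $\lfloor T/2\rfloor$ rounds. If the losses in these rounds have a nonpositive sum, it is $1$ for another $\lfloor T/2\rfloor$ rounds. In all other rounds it is $0$. For every algorithm, with $Z_1,Z_2$ independent standard normals,
\[
\Prob(W>0)=\Prob(Z_1>0)+\Prob(Z_1\le0<Z_1+Z_2)=\frac58 . \tag*{\qed}
\]

\section{Conclusion}

For a fixed number of experts, accurate Wald inference is compatible with nearly $\sqrt T$ regret in every dimension and for every exogenous context sequence. Once the contexts respond to the learner's actions, a dimension-free guarantee costs regret of order $T^{3/4}$.

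Some questions remain. Our guarantees concern new algorithms, and we do not determine the true rate for regularized EXP4. The exogenous bound has a gap of $\log^{3/2}T$, and we do not claim that the dependence on $K$ is optimal. The lower bounds use Gaussian noise and one-sided errors. The reactive one also uses $d\asymp T$ and bounds the mean losses but not $\|\beta^\star\|_2$, so the rate in intermediate dimensions or under a norm constraint is open.

\appendix
\section{Auxiliary Lemmas}

\subsection{Proof of Lemma~\ref{lem:box}}\label{app:box}

Consider any point at which $\psi_k\ge\theta_{(k)}/32$ for all $k$. Let $v$ satisfy $|v_j|\le2r_{(j)}=2^{-9}\theta_{(j)}b_{(j)}$ for all $j$, and fix $k$. If $i_j\le i_k$, then $|v_j|\le2^{-9}b_{(k)}\le2^{-8}X_k$. If $i_j>i_k$, then $\theta_{(j)}\le\theta_{(k)}\le32\psi_k$, and so
\[
p_j|v_j|\le\frac{\psi_jX_k}{\psi_kX_j}\cdot2^{-9}\theta_{(j)}b_{(j)}\le2^{-4}\psi_j^2X_k .
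\]
Since $\sum_j\psi_j^2\le4$, these bounds give
\begin{equation}\label{eq:third}
|v_k|+\sum_jp_j|v_j|\le\bigl(2^{-7}+2^{-2}\bigr)X_k\le X_k/3 .
\end{equation}
The derivative of $X_k$ in direction $v$ is $v_k-\langle p,v\rangle$. So the derivative of $\log X_k$ is at most $1/3$ in absolute value. Take $v=y'-y$. Since $e^{1/3}<\sqrt2$, the condition $\psi_k\ge\theta_{(k)}/32$ persists along the whole segment from $y$ to $y'$, by continuity. This proves the first claim, and it shows that \eqref{eq:third} holds at $y'$.

Differentiating \eqref{eq:nu} twice in a direction $v$ gives
\[
-v^\top\nabla^2\nu\,v=2\sum_jp_j\frac{(v_j-\langle p,v\rangle)^2}{X_j}\ge0 .
\]
Evaluate this at $y'$ with $v=2r_{(k)}e_k$. Applying \eqref{eq:third} twice,
\[
-4r_{(k)}^2\,\partial_k^2\nu(y')\le\frac23\sum_jp_j\bigl|v_j-\langle p,v\rangle\bigr|\le\frac43\langle p,v\rangle\le\frac49\min_jX_j(y').
\]
The second claim follows, because $X_j(y')\le\sqrt2X_j(y)$. \qed

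\subsection{Proof of Lemma~\ref{lem:finger}}\label{app:finger}

For $|a|\le1/2$, $u\in\real$ and $v=\pm1$, put $\mathsf p_a(u,v)=\mathsf p(u)\bigl(1+va(1-u^2)\bigr)/2$. Define
\[
\Pi_r(y,v,\xi)=\prod_j\mathsf p_{\mathsf Y_j(y)}(y_j-r\xi_j,v_j),\qquad
F(r)=\E_\xi\int\sum_{v\in\{\pm1\}^n}\Phi\Bigl(\frac{\langle v,\xi\rangle}{\sqrt n}\Bigr)\Pi_r(y,v,\xi)\,dy .
\]
Then $\Pi_r$ is the density of $(\vartheta+r\xi,V)$ given $\xi$, in the experiment of the lemma with $r$ in place of $h$. We must estimate $F(h)$. At $r=0$, the vector $\xi$ is independent of $V$, so $F(0)=1/2$. The density $\mathsf p$ is compactly supported and twice continuously differentiable, so we may differentiate twice under the integral. No derivative falls on $\mathsf Y$.

\emph{First derivative.} Gaussian integration by parts gives $\E[\xi_j\Phi(\langle v,\xi\rangle/\sqrt n)]=v_j/(2\sqrt{\pi n})$. Also,
\[
\sum_{v=\pm1}v\,\partial_u\mathsf p_a(u,v)=a\bigl((1-u^2)\mathsf p(u)\bigr)'=-10\,a\,u\,\mathsf p(u).
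\]
Therefore
\[
F'(0)=\frac5{\sqrt{\pi n}}\,\E\langle\vartheta,\mathsf Y(\vartheta)\rangle .
\]

\emph{Second derivative.} Work in the experiment with parameter $r$. Let $A_j$ and $D_j$ be the values of $\partial_u\mathsf p_a/\mathsf p_a$ and $\partial_u^2\mathsf p_a/\mathsf p_a$ at $(a,u,v)=(Y_j,\vartheta_j,V_j)$. The first two derivatives of $\Pi_r$ vanish wherever $\Pi_r$ does. Hence
\[
|F''(r)|\le\E\Bigl(\sum_j\xi_jA_j\Bigr)^2+\sum_j\E\bigl[\xi_j^2(|D_j|+A_j^2)\bigr].
\]
We have
\[
A_j=\frac{\mathsf p'}{\mathsf p}(\vartheta_j)-\frac{2V_jY_j\vartheta_j}{1+V_jY_j(1-\vartheta_j^2)} .
\]
The first summands are i.i.d., independent of $\xi$, and have finite second moment. Given $(\vartheta,\xi)$, the second summands are independent, centered and bounded by $2$. It follows that $\E(\sum_j\xi_jA_j)^2\le Cn$.

Moreover, $|D_j|+A_j^2$ is at most $C\bigl(1+|\mathsf p''/\mathsf p|+(\mathsf p'/\mathsf p)^2\bigr)(\vartheta_j)$, which is integrable and independent of $\xi$. Thus $|F''(r)|\le Cn$, and
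\begin{equation}\label{eq:taylor}
\Bigl|F(h)-\frac12-\frac{5h}{\sqrt{\pi n}}\,\E\langle\vartheta,\mathsf Y(\vartheta)\rangle\Bigr|\le Ch^2n .
\end{equation}

\emph{Restoring the noise.} Let $y=\vartheta+h\xi$, and let $\bar y$ be $y$ clipped coordinatewise to $[-1,1]$. Since $|\bar y_j-\vartheta_j|\le h|\xi_j|$,
\[
\bigl|\E\langle\vartheta,Y\rangle-\E\langle\bar y,\mathsf Y(y)\rangle\bigr|\le hn .
\]
Integrating the derivative in $r$ of the density of $\vartheta+r\xi$ shows that the laws of $y$ and $\vartheta$ are within
\[
h\,\E\Bigl|\sum_j\xi_j\frac{\mathsf p'}{\mathsf p}(\vartheta_j)\Bigr|\le Ch\sqrt n
\]
in $L^1$. The function $y\mapsto\langle\bar y,\mathsf Y(y)\rangle$ is bounded by $n$. Hence
\[
\bigl|\E\langle\vartheta,Y\rangle-\E\langle\vartheta,\mathsf Y(\vartheta)\rangle\bigr|\le Chn^{3/2}.
\]
Substituting this into \eqref{eq:taylor} proves the lemma. \qed

\end{document}
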